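# The Approximation Threshold of Sparse Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse Gaussian process regression replaces the exact solution by an expansion over a few data points. Known bounds that compare a greedy algorithm with the best $N$-term expansion involve a condition number, which the data can make arbitrarily large. We determine what can be guaranteed for arbitrary data in arbitrary dimension. For a Matérn kernel of order $\nu<1$ and fixed regularization, a greedy algorithm attains the best $N$-term error within any fixed factor $1+\gamma$ using $O(N\log^\nu N\log\log N)$ terms. Under the randomized exponential time hypothesis, no polynomial time algorithm attains it within any constant factor using $N\log^\theta N$ terms, for any $\theta<\nu$. For the Laplace kernel, efficient computation thus costs a factor $(\log N)^{1/2+o(1)}$ in sparsity.

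## 1 Introduction

The solution of a kernel regression problem has one coefficient per data point. It is often replaced by an expansion over a small set of centers, chosen greedily or at random [Smola and Bartlett, 2001]. If some unknown set of $N$ centers gives a good approximation, how many centers does an efficient algorithm need in order to do as well?

[Zhang, 2002] showed that about $N\rho$ greedy steps suffice, up to a logarithm of the accuracy. Here $\rho$ measures how far the basis functions are from orthogonal. He pointed out that $\rho$ can be ill-behaved, that matching lower bounds were missing, and that the value of such bounds for practical kernels was unclear. Indeed, a single data point close to one of the $N$ centers makes $\rho$ arbitrarily large.

We answer the question for the Laplace kernel and the other non-differentiable Matérn kernels. For a kernel of order $\nu\in(0,1)$, the necessary and sufficient number of centers is

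$$N(\log N)^{\nu+o(1)}.$$

The upper bound (Corollary 5.1) assumes nothing about the inputs or outputs, and its constants depend on neither the sample size nor the dimension. The lower bound (Theorem 6.1) applies to all polynomial time algorithms, under a standard complexity hypothesis.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the algorithms, which are analyzed in Section 5. Section 6 contains the lower bounds. Section 7 relates the results to other problems, and Section 8 summarizes. We study approximation quality only, and not generalization.

## 2 Previous work

One type of bound gives a rate of convergence over a class of targets. The $O(1/k)$ bounds of [Jones, 1992] and [Zhang, 2002, Section 5] are of this type. So are the faster rates for greedy methods in [Siegel and Xu, 2022, Wenzel et al., 2023, Karvonen and Santin, 2026]. These results do not compare an algorithm with the best sparse solution of the problem at hand.

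A second type of bound makes this comparison at the price of a condition number. It begins with [Natarajan, 1995] and [Zhang, 2002, Theorem 6.1]. Methods that also delete terms improve the dependence on the accuracy, but still involve restricted condition numbers [Shalev-Shwartz et al., 2010, Zhang, 2011, Axiotis and Sviridenko, 2021]. Some assumption is unavoidable, since general sparse regression is hard to approximate within almost polynomial factors [Foster et al., 2015]. We show that roughness of the kernel can replace every assumption on the data, and we identify the exponent of the remaining loss.

Our proofs borrow several ideas. For the upper bound:

- Lemma 5.1(a) is a dimension-free relative of the eigenvalue bounds in [Ball, 1992].
- Lemma 5.1(b) bounds a transport norm by a kernel norm, a question studied under other assumptions in [Vayer and Gribonval, 2023].
- Their proofs adapt extension by random partitions [Lee and Naor, 2005], using the measure that underlies Brown–Resnick processes [Kabluchko et al., 2009].
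- Removing centers by balancing signs is the halving idea of discrepancy theory, used for kernels in [Dwivedi and Mackey, 2024].

The lower bound uses secret sharing [Shamir, 1979], birthday repetition and its analysis by entropy [Aaronson et al., 2014, Braverman et al., 2017], and the removal of correlations by conditioning [Raghavendra and Tan, 2012].

## 3 Preliminaries

### 3.1 Sparse approximation in ridge regression

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\le n$. The kernel is $K(x,x')=\langle\phi(x),\phi(x')\rangle$, with $K(x,x)=1$. For $\lambda>0$, let

$$R(w)=\frac1{2n}\sum_{i=1}^n(\langle w,\phi(x_i)\rangle-y_i)^2+\frac\lambda2\|w\|^2 .$$

Put $\Sigma=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$, $G=\Sigma+\lambda I$ and $\|v\|_G^2=\langle v,Gv\rangle$. The minimizer of $R$ is $\hat w=G^{-1}\frac1n\sum_iy_i\phi(x_i)$, and

$$\Delta R(w):=R(w)-R(\hat w)=\tfrac12\|w-\hat w\|_G^2 .$$

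For a set $X$ of data points, let $V_X=\operatorname{span}\{\phi(x):x\in X\}$, and let $w_X$ minimize $R$ over $V_X$. The best $N$-term error is

$$\sigma_N=\min_{|X|\le N}\Delta R(w_X).$$

We call $X_0$ a *base set* if $\langle v,\Sigma v\rangle\le\lambda\|v\|^2$ for all $v\perp V_{X_0}$. If $v^\perp$ is the component of $v$ orthogonal to $V_{X_0}$, then

$$\|v^\perp\|_G^2\le2\lambda\|v\|^2,\qquad \lambda\|v\|^2\le\|v\|_G^2. \tag{1}$$

Let $d_\lambda=\operatorname{tr}(\Sigma G^{-1})\le1/\lambda$. By [Musco and Musco, 2017, Theorem 3], ridge leverage sampling returns, with probability at least $0.9$, a set of $O(d_\lambda\log(2+d_\lambda))$ points whose Nyström approximation of the Gram matrix has spectral error at most $n\lambda$. This error bound is exactly the base set condition, and it can be checked. For $\lambda\ge1$ the empty set is a base set. We fix a base set $X_0$ and write $N_0=|X_0|$.

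### 3.2 Rough kernels

**Definition 3.1** *Let $0<\nu<1$. A kernel is rough of order $\nu$ if*

$$K(x,x')=\int_0^\infty e^{-t|x-x'|^2}\,\pi(dt),$$

*where the probability measure $\pi$ has, on some interval $[t_0,\infty)$, a density bounded above and below by positive multiples of $t^{-1-\nu}$.*

The Matérn kernel of order $\nu$ is an example, with $\pi$ an inverse gamma law. So is $\exp(-|x-x'|^{2\nu})$, with $\pi$ a stable law. The Laplace kernel $\exp(-|x-x'|)$ has $\nu=1/2$.

Unless stated otherwise, $K$ is rough of order $\nu$. The letter $C$ denotes constants that depend only on $\pi$, and logarithms are natural. In statements about polynomial time, the data are rational and $K$ is assumed to be computable to $\ell$ bits in time polynomial in $\ell$.

**Proposition 3.1** *We have*

$$\|\phi(x)-\phi(x')\|^2\le C\min(1,|x-x'|)^{2\nu}. \tag{2}$$

*On the unit sphere, $K(x,x')=\kappa(x\cdot x')$, where $\kappa(s)=\sum_{j\ge0}c_js^j$ and*

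$$C^{-1}(1+j)^{-1-\nu}\le c_j\le C(1+j)^{-1-\nu}. \tag{3}$$

*Proof.* The left side of (2) is at most $2\int\min(1,t|x-x'|^2)\,\pi(dt)$, which gives the bound. On the sphere, $c_j=\int e^{-2t}(2t)^j/j!\;\pi(dt)>0$. The range $t\le t_0$ contributes at most $(2t_0)^j/j!$. For $j\ge1$, the integral against $t^{-1-\nu}dt$ equals $2^\nu\Gamma(j-\nu)/j!$, which has order $j^{-1-\nu}$. □

## 4 Sparse regression algorithms

Our algorithms maintain a set $X\supseteq X_0$ and modify it in two ways.

A *pair step* considers all vectors $v=\phi(x)$ and $v=\phi(x)-\phi(x')$, where $x\ne x'$ are data points. It selects one that maximizes $|\langle\nabla R(w_X),v\rangle|/\|v\|$ and adds its one or two points to $X$.

A *halving step* starts from $w_X=\sum_{x\in X}\alpha_x\phi(x)$, with $k=|X\setminus X_0|\ge2$.

1. For $x\in X\setminus X_0$, let $x^*$ be a nearest other point of $X$, and put $a_x=\alpha_x(\phi(x)-\phi(x^*))$.
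2. Let $A$ consist of the $\lceil k/2\rceil$ points with the smallest $\|a_x\|$.
3. Properly color the graph with edges $\{x,x^*\}$ using three colors. Let $A'$ be a largest color class within $A$.
4. Choose signs $\varepsilon_x$ for $x\in A'$ such that $\|\sum\varepsilon_xa_x\|^2\le\sum\|a_x\|^2$ and at least half of the signs are negative.
5. Remove the points with $\varepsilon_x=-1$ from $X$.

The coloring can be found greedily, because no subgraph has more edges than vertices. The signs are chosen one at a time so that each cross term is nonpositive, and are then all reversed if necessary. At least $k/12$ points are removed.

**Algorithm 1** *(Pair greedy regression)*

> Start with $X=X_0$, make $k$ pair steps, and return $w_X$.

**Algorithm 2** *(Pair greedy regression with halving)*

> Given integers $p$ and $T$, start with $X=X_0$ and repeat the following $T$ times:
>
> - if $|X\setminus X_0|\ge24p$, make a halving step;
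> - make $p$ pair steps.
>
> Return $w_X$.

In Algorithm 2 a halving step removes at least $2p$ points, so $|X|\le N_0+26p$ throughout.

If a kernel evaluation has unit cost, a pair step takes $O(n^2)$ operations, as does a full greedy step in [Zhang, 2002]. A halving step with its refit takes $O(|X|^2n)$. Given $X_0$, Algorithm 2 therefore takes $O(T(N_0+p)n^2)$ operations.

## 5 Approximation bounds

The following lemma replaces the near-orthogonality assumed in earlier analyses. It allows points to be arbitrarily close together.

**Lemma 5.1** *Let $S\subset\mathbb R^d$ have at most $M$ points, and let $v=\sum_{x\in S}\mu_x\phi(x)$.*

*(a) With $\delta_x=\min(1,\operatorname{dist}(x,S\setminus\{x\}))$,*

$$\sum_{x\in S}\mu_x^2\delta_x^{2\nu}\le C\log^\nu(2M)\,\|v\|^2 .$$

*(b) If $g:S\to[-1,1]$ has at most $N$ nonzero values and $|g(x)-g(x')|\le|x-x'|^\nu$, then*

$$\Big(\sum_{x\in S}\mu_xg(x)\Big)^2\le CN\log^\nu(2M)\,\|v\|^2 .$$

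*Proof.* See Appendix A. □

Write $\rho(M)=C_0\log^\nu(2M)$, where $C_0$ is a sufficiently large constant depending only on $\pi$. Fix a set $Z$ with $|Z|\le N$ such that $\bar w=w_Z$ has error $\sigma_N$.

**Lemma 5.2** *If a pair step changes $X$ to $X'$, and $M\ge|X|+N$, then*

$$\Delta R(w_{X'})\le\Delta R(w_X)-\frac{(\Delta R(w_X)-\sigma_N)_+}{N\rho(M)}.$$

*Proof.* Put $w=w_X$. We may assume $R(w)>R(\bar w)$. Let $v$ be the selected vector and let $\eta$ be the maximal ratio. Since $\nabla R(w)\perp V_X$, a line search along $v^\perp$ decreases $R$ by

$$\frac{\langle\nabla R(w),v\rangle^2}{2\|v^\perp\|_G^2}\ge\frac{\eta^2}{4\lambda}.$$

The function $g(x)=\langle\nabla R(w),\phi(x)\rangle$ vanishes on $X$. On the data it satisfies $|g|\le\eta$ and, by (2), $|g(x)-g(x')|\le C\eta|x-x'|^\nu$. Lemma 5.1(b) on $X\cup Z$, together with (1), gives

$$\langle\nabla R(w),w-\bar w\rangle^2\le\frac{C\eta^2}{\lambda}N\log^\nu(2M)\,\|w-\bar w\|_G^2 .$$

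The inner product on the left equals $R(w)-R(\bar w)+\frac12\|w-\bar w\|_G^2$. Its square is therefore at least $2(R(w)-R(\bar w))\|w-\bar w\|_G^2$. Comparing the two estimates bounds $\eta^2/\lambda$ from below as required. □

Induction gives the following analogue of [Zhang, 2002, Theorem 6.1], in which no condition number appears.

**Theorem 5.1** *For every $N$, the output of Algorithm 1 satisfies*

$$\Delta R(w_X)\le\sigma_N+\Big(1-\frac1{N\rho(N_0+N+2k)}\Big)^k\Delta R(0).$$

Here the number of centers still grows with the accuracy. Halving removes this dependence.

**Lemma 5.3** *Suppose that $|X\setminus X_0|\ge2N$ and $M\ge|X|+N$. If a halving step changes $X$ to $X'$, then*

$$\Delta R(w_{X'})\le\Delta R(w_X)+4\rho(M)\big(\Delta R(w_X)+\sigma_N\big).$$

*Proof.* Put $w=w_X$. The open balls with centers $x\in X\setminus X_0$ and radii $|x-x^*|/2$ are disjoint, so at most $N$ of them meet $Z$. For each remaining $x$, the coefficient of $\phi(x)$ in $w-\bar w$ is $\alpha_x$, and $x$ is at distance at least $|x-x^*|/2$ from the rest of $X\cup Z$. There are at least $|A|$ such points. By (2), Lemma 5.1(a) and the choice of $A$,

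$$\sum_{x\in A}\|a_x\|^2\le\rho(M)\|w-\bar w\|^2 .$$

Let $v=\sum_{x\in A'}\varepsilon_xa_x$. No $x\in A'$ has $x^*\in A'$, so the coefficient of each removed point in $w+v$ is zero. Hence $w+v^\perp\in V_{X'}$. Since $\nabla R(w)\perp v^\perp$, (1) gives

$$R(w_{X'})-R(w)\le\tfrac12\|v^\perp\|_G^2\le\lambda\|v\|^2\le\rho(M)\|w-\bar w\|_G^2 .$$

Finally, $\|w-\bar w\|_G^2\le4(\Delta R(w)+\sigma_N)$. □

**Theorem 5.2** *Let $0<\gamma\le1$ and $\Lambda=\log(4(N+N_0)/\gamma)$. There is a constant $C_1$, depending only on $\pi$, such that Algorithm 2 with $p=\lceil C_1N\Lambda^\nu\log(2\Lambda/\gamma)\rceil$ returns at most $N_0+26p$ centers and satisfies*

$$\Delta R(w_X)\le(1+\gamma)\sigma_N+2^{-T}\Delta R(0).$$

*Proof.* Let $\rho=\rho(N_0+N+26p)$. For $C_1\ge3$ we have $\rho\le C\Lambda^\nu\log C_1$. Hence $p\ge N\rho\log(18\rho/\gamma)$ when $C_1$ is large enough.

Let $E=(\Delta R(w_X)-\sigma_N)_+$ at the start of a round. By Lemma 5.3, this quantity is at most $9\rho(E+\sigma_N)$ after the halving step, if there is one. By Lemma 5.2, the pair steps multiply it by at most $e^{-p/(N\rho)}\le\gamma/(18\rho)$. At the end of the round it is therefore at most $(E+\gamma\sigma_N)/2$. The theorem follows by induction. □

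**Corollary 5.1** *For fixed $\gamma>0$ and all $N\ge3$, an expansion with error at most $(1+\gamma)\sigma_N+\epsilon\Delta R(0)$ and*

$$O\big(N\log^\nu N\log\log N+d_\lambda\log(2+d_\lambda)\big)$$

*centers can be found in an expected number of operations polynomial in $n$ and $\log(1/\epsilon)$. The implied constant depends only on $\pi$ and $\gamma$.*

*Proof.* If $N_0\le N^2$, then $\Lambda=O(\log N)$. Otherwise $p=O(N_0)$. □

For fixed $\lambda$, the second term is a constant.

## 6 Lower bounds for efficient algorithms

We assume the randomized exponential time hypothesis (rETH): no bounded-error algorithm decides satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$ (see [Impagliazzo et al., 2001]). In this section, constants may also depend on $\lambda$ and on the other fixed parameters.

The reduction encodes a secret in shares. If the formula is satisfiable, there is a small family of records within which the secret stays hidden from many shares. Otherwise, within every small family, a few shares reveal it. A rough kernel turns this difference into a difference in approximation error.

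**Lemma 6.1** *Fix an integer $c\ge2$. From a formula with $n_0$ clauses, a randomized algorithm running in time $2^{o(n_0)}$ produces integers*

$$J=\Theta(\log n_0),\qquad D=J^{c-1},\qquad D^2\le q\le J^{O(1)},\qquad N=q^{D+1},$$

*with $q$ a power of $4$, and a set of records. A record $P$ has a polynomial $u_P$ of degree at most $D$ over $\mathbb F_q$. For each position $s\in\mathbb F_q$, it has a token $P[s]$ consisting of $s$, $u_P(s)$ and a string. Distinct records differ in some token. With probability $1-o(1)$, the following hold.*

*(a) If the formula is satisfiable, there are $N$ records, one for each polynomial, among which $P[s]$ depends only on $(s,u_P(s))$.*

*(b) Otherwise, for every distribution on at most $N^2$ records, some rule recovers $u_P$ with probability at least $2/3$ from the tokens of $P$ at $(2c+1)J$ independent uniform positions.*

*Proof.* See Appendix B. □

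**Theorem 6.1** *Assume rETH. Fix a rough kernel of order $\nu$, a value $\lambda>0$, and $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2<\nu$. Put $a=\log^{\theta_1}N$ and $b=\log^{\theta_2}N$. No randomized polynomial time algorithm, given $N$ and data on a unit sphere, distinguishes*

$$\sigma_N\le\frac{\Delta R(0)}{4b}\qquad\text{from}\qquad\sigma_{aN}\ge\frac{\Delta R(0)}2 .$$

*In particular, for $\theta<\nu$, no such algorithm always finds $N\log^\theta N$ centers with error $O(\sigma_N)+\Delta R(0)/8$.*

*Proof.* Choose $c$ with $(c-1)\nu>c(\theta_1+\theta_2)+5$ and apply Lemma 6.1. Since $\log N=o(J^c)$,

$$abJ^5=o(D^\nu). \tag{4}$$

*The data.* Assign a coordinate to every token. Represent a record $P$ by the unit vector $x$ with entries $q^{-1/2}$ on its $q$ tokens. Fix a map $\mathbb F_q\to\{\pm1\}$ that takes both values equally often. Let $g(x)$ be its value at the coefficient of degree $D$ of $u_P$.

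Add $N^2$ auxiliary vectors $x$, each a new coordinate vector, and give half of them each sign $g(x)$. With one further coordinate vector $e_0$, the data points are

$$\tilde x=\sqrt{1-\delta^2}\,x+\delta g(x)e_0,\qquad \delta^2=\Theta\Big(\frac{bJ}{ND^\nu}\Big).$$

Taking $\delta=2r/(r^2+1)$ for an integer $r$ makes them rational. The output is $g(x)$ at auxiliary points and $0$ at the others. The instance has size $2^{o(n_0)}$.

We use the feature map $\phi(x)=\bigoplus_j\sqrt{c_j}\,x^{\otimes j}$ and regard $e_0$ as a unit vector in the summand $j=1$. Write $\|\mu\|_{(i)}=\|\sum_x\mu_xx^{\otimes i}\|$. For $v=\sum_x\mu_x\phi(\tilde x)$, the binomial theorem gives

$$\langle v,e_0\rangle=\sqrt{c_1}\,\delta\sum_x\mu_xg(x),\qquad
\|v\|^2=\sum_jc_j\sum_{l\le j}\binom jl\delta^{2l}(1-\delta^2)^{j-l}\|g^l\mu\|_{(j-l)}^2. \tag{5}$$

*Signed averages.* Let $A$ be a set of the vectors $x$ with pairwise inner products in $[0,\alpha]$, where $\alpha\le1/4$. Let $\mu=g/|A|$ on $A$. Suppose that $\|\mu\|_{(i)}=0$ for $i\le t$, and that $\|\mu\|_{(i)}^2\le1/|A|$ for all $i$. We claim that

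$$\Big\|\frac v{\sqrt{c_1}\,\delta}-e_0\Big\|^2\le C\Big(\alpha+\delta^2+\frac{(1+t)^{-\nu}+\delta^{2\nu}}{|A|\delta^2}\Big). \tag{6}$$

By (3), the terms of (5) with $l$ even sum to at most $|A|^{-1}\sum_{j>t}c_j\le C(1+t)^{-\nu}/|A|$. The terms with $l$ odd sum to

$$\frac1{2|A|^2}\sum_{x,x'\in A}\big[\kappa(s_{xx'}+\delta^2)-\kappa(s_{xx'}-\delta^2)\big],\qquad s_{xx'}=(1-\delta^2)\,x\cdot x'.$$

The diagonal contributes at most $C\delta^{2\nu}/|A|$, by (2). The rest is at most $\delta^2\kappa'(\alpha+\delta^2)\le\delta^2(c_1+C\alpha+C\delta^2)$. Subtracting $\langle v,e_0\rangle^2=c_1\delta^2$ proves (6).

*The target.* Apply (6) to the auxiliary vectors, with $\alpha=t=0$. It shows that $\sum_iy_i\phi(\tilde x_i)$ is a multiple of $e_0+O(N^{-1/3})$. Also $\|\Sigma e_0\|\le\delta$. Scaling the outputs does not affect the statement, so we may assume

$$\hat w=e_0+O(N^{-1/3}),\qquad\Delta R(0)=(1+o(1))\lambda/2. \tag{7}$$

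*Satisfiable formulas.* Let $A$ consist of the records in Lemma 6.1(a), and let $\mu=g/N$. The inner product of two of their vectors is the fraction of positions at which their polynomials agree. Thus we may take $\alpha=D/q\le1/D$. Moreover, for independent uniform positions $s_1,\dots,s_i$,

$$\|\mu\|_{(i)}^2=\mathbf E\sum_{f\in\mathbb F_q^i}\Big(\sum_{u:\ u(s_l)=f_l\ \forall l}\mu_u\Big)^2 .$$

If at most $D$ of the positions are distinct, the coefficient of degree $D$ is uniformly distributed within each class, and every inner sum vanishes. Otherwise each class has at most one member, and the sum of squares is $1/N$. Hence (6) applies with $t=D$. By (4) and (7), $\sigma_N=O(1/(bJ))$, which gives the first alternative.

*Unsatisfiable formulas.* Let $v=\sum\mu_x\phi(\tilde x)$ have $k\le aN\le N^2$ centers. By Lemma 6.1(b) and the minimax theorem, one randomized rule recovers $g(x)$ with probability at least $2/3$ for each record among these centers. Taking the majority of $O(J)$ repetitions gives a function $\psi$ of $j=O(J^2)$ tokens, with values in $[-1,1]$, such that

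$$|\mathbf E\,\psi(P[s_1],\dots,P[s_j])-g(x)|\le e^{-J}.$$

For an auxiliary vector, we treat its coordinate as its only token and let $\psi$ return its sign.

Let $\Psi$ be the diagonal matrix with entries $\psi$. The expectation above equals $\langle x^{\otimes j},\Psi x^{\otimes j}\rangle$. The matrix $Q=\sum\mu_xx^{\otimes j}(x^{\otimes j})^T$ has rank at most $k$ and Frobenius norm $\|\mu\|_{(2j)}$. Since $\|\Psi\|\le1$,

$$\Big|\sum_x\mu_xg(x)\Big|\le|\operatorname{tr}\Psi Q|+e^{-J}\|\mu\|_1\le\sqrt k\,\big(\|\mu\|_{(2j)}+e^{-J}\|\mu\|_2\big). \tag{8}$$

By (3) and (5), $\|\mu\|_{(i)}\le Ci\|v\|$ for $1\le i\le\delta^{-2}$. Distinct vectors $x$ have inner products in $[0,1-1/q]$. For $i=\lceil q\log(2k)\rceil=J^{O(1)}$, diagonal dominance therefore gives $\|\mu\|_2^2\le2\|\mu\|_{(i)}^2$. So the right side of (8) is $O(\sqrt k\,J^2\|v\|)$. By (4) and (5),

$$\langle v,e_0\rangle^2=O(\delta^2aNJ^4)\,\|v\|^2=o(\|v\|^2).$$

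With (7), this yields $\Delta R(v)\ge\frac\lambda2\|v-\hat w\|^2\ge(1-o(1))\Delta R(0)$, the second alternative.

A polynomial time algorithm for the gap problem would thus decide satisfiability in time $2^{o(n_0)}$. The last assertion follows by taking $\theta_1=\theta$ and a small $\theta_2>0$. □

The restriction to $\nu<1$ cannot be dropped. At small scales a smoother kernel imitates the linear kernel, so it inherits the hardness of general sparse regression.

**Proposition 6.1** *Assume rETH. Let $K$ be Gaussian, or Matérn of order $\nu\ge1$, and fix $\lambda,\theta,A>0$. No randomized polynomial time algorithm always finds $2^{\log^{1-\theta}n}N$ centers with error at most $n^A\sigma_N$.*

*Proof.* We use [Foster et al., 2015, Proposition 6], whose hypothesis follows from rETH. It concerns Boolean $m\times p$ matrices $B$ with $m=p^{O(1)}$, and a factor $F=2^{\Omega(\log^{1-\theta/2}p)}$. It states that the following cases are hard to distinguish:

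- $B\beta=\mathbf 1$ for some $\beta\in\{0,1\}^p$ with at most $N$ nonzero entries;
- every real $\beta$ with $|B\beta-\mathbf 1|\le1$ has at least $FN$ nonzero entries.

Find $\beta^0\in[0,1]^p$ with $B\beta^0=\mathbf 1$ by linear programming. If none exists, the first case is excluded. Take as data the scaled columns $\delta b_j$ with outputs $\beta_j^0$, and the origin with output $-\sum_j\beta^0_j$.

Write $K=1-h(|x-x'|)$. Near zero, $h(r)$ is a positive multiple of $r^2\log(1/r)+O(r^2)$ if $\nu=1$. Otherwise it is a positive multiple of $r^2+O(r^{2+\epsilon})$ for some $\epsilon>0$. Put $e(z)=(\phi(\delta z)-\phi(0))/\sqrt{2h(\delta)}$. For any inverse polynomial $\eta$, some $\delta$ with polynomially many bits therefore ensures

$$|\langle e(z),e(z')\rangle-z\cdot z'|\le\eta,\qquad|\langle e(z),\phi(\delta z')\rangle|\le\eta\qquad(|z|,|z'|\le\sqrt m).$$

Up to scaling, $\hat w=\sum_j\beta_j^0e(b_j)+O(p\eta)$, and $\Delta R(0)=\Theta(m)$.

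In the first case, the vector $\sum_j\beta_je(b_j)$ shows that $\sigma_{N+1}=O(p^2\eta)$. In the second case, any set of fewer than $FN$ columns is orthogonal to a unit vector $z$ with $z\cdot\mathbf 1\ge1$. The vector $(e(z)-e(-z))/2$ is orthogonal to $\phi(0)$ and to the features of those columns. Its norm is $1+O(\eta)$, and its inner product with $\hat w$ is at least $1-O(p\eta)$. The error is therefore $\Omega(1)$. Taking $\eta$ small separates the two cases. □

## 7 Relationship to other problems

Section 5 uses the operator $G$ only through (1). It therefore applies with $G=I$, $\lambda=1$ and $X_0=\emptyset$. This is the problem of compressing a given kernel expansion in the norm of the feature space, or equivalently of selecting quadrature nodes with optimal weights for a finitely supported measure. Here $O(N\log^\nu N\log\log N)$ centers suffice, with no additive term. The proof of Theorem 6.1 also applies, with the signed average of the auxiliary points as the target.

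For data on the unit sphere, both bounds hold for every kernel $\kappa(x\cdot x')$ whose coefficients satisfy (3). The Gram matrices of any two such kernels dominate each other up to a constant that is independent of the dimension, so (2) and Lemma 5.1 carry over. With $\nu=1/2$, this includes the neural tangent kernel of a two-layer ReLU network with biases, whose relation to the Laplace kernel is studied in [Chen and Xu, 2021].

Random and greedy selection have separate roles in Corollary 5.1. Random centers, which ignore the outputs, remove the few directions in which the empirical loss dominates the regularizer. Pair steps then compete with the best centers for the given outputs. Our proof needs the differences $\phi(x)-\phi(x')$, and we do not claim the same bound for the single-center rule of [Zhang, 2002].

## 8 Summary

For rough kernels of order $\nu$, the condition number in greedy approximation bounds can be replaced by a multiple of $\log^\nu N$, for all data in all dimensions. Under rETH, no efficient algorithm improves the exponent $\nu$. For smoother Matérn kernels and the Gaussian kernel, no polylogarithmic factor is possible.

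A factor $(\log N)^{o(1)}$ remains between the two bounds. The hard instances have large dimension and $N$ much smaller than $n$, so they do not exclude better factors in a fixed dimension. Finally, when $N$ is small compared with $d_\lambda$, the base set dominates our upper bound.

## A Proof of Lemma 5.1

### A.1 A partition of unity

On pairs $\omega=(\theta,u)\in\mathbb R^d\times\mathbb R$, let $d\omega$ be the product of the standard Gaussian measure and $e^u\,du$. Define

$$\ell_x(\omega)=\theta\cdot x-|x|^2/2-u,\qquad\Phi_x=(\ell_x)_+ .$$

Substitute $\xi=\theta-x$ and $\chi=\ell_x$. The restriction of $d\omega$ to $\{\ell_x>0\}$ becomes a probability measure under which $\xi$ is standard Gaussian and $\chi$ is an independent standard exponential variable. In particular $\int\Phi_x\,d\omega=1$.

In these variables, $\ell_{x+z}=\chi+\xi\cdot z-|z|^2/2$. Writing $\hat z=z/|z|$, we obtain

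$$\ell_{x+z}>0\iff|z|<r(\xi\cdot\hat z,\chi),\qquad r(a,\chi):=a+\sqrt{a^2+2\chi}. \tag{9}$$

Since $r(a,\chi)\le2|a|+\sqrt{2\chi}$, the maximum $L$ of $r(\xi\cdot\hat z,\chi)$ over at most $M$ directions satisfies

$$\mathbf EL^4\le C\log^2(2M). \tag{10}$$

We next compute inner products. For real $a$ and $b$,

$$\int(a-u)_+(b-u)_+e^u\,du=2e^{(a+b)/2}\big(1+\tfrac12|a-b|\big)e^{-|a-b|/2}.$$

Also $(1+|t|)e^{-|t|}=\mathbf Ee^{i\zeta t}$, where $\zeta$ has density proportional to $(1+\zeta^2)^{-2}$. Shifting $\theta$ by $x+z/2$ gives

$$\int\Phi_x\Phi_{x+z}\,d\omega=2e^{-|z|^2/8}\,\mathbf Ee^{i\zeta\,\xi\cdot z/2}=2\,\mathbf Ee^{-T|z|^2},\qquad T=\frac{1+\zeta^2}8 .$$

Note that $T\ge1/8$ and $\mathbf ET<\infty$. For $s>0$, define

$$F_s(\omega)=\sum_x\mu_x\Phi_{sx}(\omega),\qquad\tilde F_s(\omega,\omega')=\sum_x\mu_x\Phi_{sx}(\omega)\Phi_{2sx}(\omega').$$

Let $Q(t)=\sum_{x,x'}\mu_x\mu_{x'}e^{-t|x-x'|^2}\ge0$. The squared $L^2$ norms of these functions are $2\mathbf EQ(s^2T)$ and $4\mathbf EQ(s^2(T+4T'))$, where $T'$ is an independent copy of $T$. Put $s_*=\max(1,\sqrt{8t_0})$. A change of variable and Definition 3.1 give

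$$\int_{s_*}^\infty\big(\|F_s\|^2+\|\tilde F_s\|^2\big)\frac{ds}{s^{1+2\nu}}\le C\int_{t_0}^\infty Q(t)\frac{dt}{t^{1+\nu}}\le C\|v\|^2. \tag{11}$$

### A.2 Proof of part (a)

By (10), some $\Lambda$ with $s_*\le\Lambda\le C\sqrt{\log(2M)}$ satisfies $\mathbf P(L>\Lambda)\le1/10$. Fix $x\in S$ and $s\ge\Lambda/\delta_x$, and take for the directions those from $x$ to the other points of $S$.

Within $\{\ell_{sx}>0\}$, the event $\{\chi\ge1,\ L\le\Lambda\}$ has measure at least $1/4$. On this event, (9) shows that every other term of $F_s$ vanishes, so $F_s^2\ge\mu_x^2$. These events are disjoint for different $x$. Hence

$$\|F_s\|^2\ge\tfrac14\sum_{x:\ s\ge\Lambda/\delta_x}\mu_x^2 .$$

Inserting this into (11) proves (a).

### A.3 Proof of part (b)

Order $S$ so that the zeros of $g$ come first. Let $h_s(\omega)=g(x)$ for the first $x$ with $\ell_{sx}(\omega)>0$, and let $h_s(\omega)=0$ if there is no such $x$. Put $I(s)=\int F_sh_s\,d\omega$.

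By (9) and dominated convergence, $I(s)\to\sum_x\mu_xg(x)$ as $s\to\infty$. The support of $h_s$ has measure at most $N$, so $|I(s)|\le\sqrt N\|F_s\|$. Since each $\Phi_x$ has integral one,

$$I(2s)-I(s)=\iint\tilde F_s(\omega,\omega')\big(h_{2s}(\omega')-h_s(\omega)\big)\,d\omega\,d\omega' .$$

Let $\Omega_s$ be the set of pairs for which some $x\in S$ has both $\ell_{sx}(\omega)>0$ and $\ell_{2sx}(\omega')>0$. It contains the support of $\tilde F_s$. Define

$$H_s=\iint_{\Omega_s}\big(h_{2s}(\omega')-h_s(\omega)\big)^2\,d\omega\,d\omega' .$$

By averaging in (11), there is $s_0\in[s_*,2s_*]$ such that, with $s_j=2^js_0$,

$$\|F_{s_0}\|^2+\sum_{j\ge0}s_j^{-2\nu}\|\tilde F_{s_j}\|^2\le C\|v\|^2 .$$

By telescoping and the Cauchy–Schwarz inequality, it remains to prove

$$\sum_{j\ge0}s_j^{2\nu}H_{s_j}\le CN\log^\nu(2M). \tag{12}$$

Partition $\Omega_s$ according to the first $x$ that satisfies both conditions. If $g(x)=0$, then $h_s=h_{2s}=0$ on this part. If $x$ is first in $S$, then $h_s=h_{2s}$ there. We bound the contribution to (12) of each of the at most $N$ remaining points $x$.

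Let $z$ range over the differences $x'-x$ with $x'$ preceding $x$. By the substitution in Section A.1, the integral at each scale is an expectation over independent pairs $(\xi,\chi)$ and $(\xi',\chi')$. We use the same pairs at all scales. Define

$$t_z=\frac{r(\xi\cdot\hat z,\chi)}{|z|},\qquad t'_z=\frac{r(\xi'\cdot\hat z,\chi')}{|z|},$$

$$t_-=\max_z\min(t_z,t'_z),\qquad t_+=\max_z\max(t_z,t'_z).$$

By (9), $x$ can be the first point satisfying both conditions only if $2s\ge t_-$. Also $h_s=h_{2s}=g(x)$ if $s\ge t_+$. So at most $2+\log_2(t_+/t_-)$ of the scales $s_j$ contribute.

At each of these scales, the points that define $h_s$ and $h_{2s}$ lie within distance $L/s$ of $x$. Here $L$ is the maximum of all the values of $r$ above, and it satisfies (10). Thus $x$ contributes at most

$$4\,\mathbf E\big[L^{2\nu}\big(2+\log_2(t_+/t_-)\big)\big].$$

By (10) and Cauchy–Schwarz, (12) follows once we show that $\mathbf E\log^2(t_+/t_-)\le C$.

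The derivative of $\log r$ with respect to $\log\chi$ lies in $(0,1)$, and $\log r(a,\frac12)=\operatorname{arsinh}a$. Therefore

$$|\log r(a,\chi)-\operatorname{arsinh}a|\le|\log2\chi| .$$

Let $Y=|\log2\chi|+|\log2\chi'|$ and $f(\xi)=\max_z[\operatorname{arsinh}(\xi\cdot\hat z)-\log|z|]$. Then

$$\log t_+\le\max(f(\xi),f(\xi'))+Y .$$

The vectors $\eta=(\xi+\xi')/\sqrt2$ and $\eta'=(\xi-\xi')/\sqrt2$ are independent and standard Gaussian. Let $z_*$ attain $f(\eta)$. The function $\operatorname{arsinh}$ is 1-Lipschitz, and it changes by less than $1$ when its argument is divided by $\sqrt2$. Evaluating at $z_*$ gives

$$\log t_-\ge f(\eta)-|\eta'\cdot\hat z_*|-1-Y .$$

The variable $\eta'\cdot\hat z_*$ is standard normal, and $\mathbf EY^2<\infty$. The variables $f(\xi)$, $f(\xi')$ and $f(\eta)$ have the same mean. Since $f$ is 1-Lipschitz, the Gaussian Poincaré inequality bounds their variances by one. Subtracting the last two displays, and using $t_+\ge t_-$, completes the proof. □

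## B Proof of Lemma 6.1

We use the quasi-linear PCP theorem of [Dinur, 2007], with the usual degree reduction. It maps a formula with $n_0$ clauses, in polynomial time, to a system of constraints on ordered pairs of distinct variables over a fixed alphabet. For constants $e$, $d_0$ and $\gamma_0>0$:

- there are $m$ variables, with $n_0\le m\le n_0\log^en_0$, and each occurs in at most $d_0$ constraints;
- if the formula is satisfiable, so is the system;
- otherwise, every assignment violates at least $\gamma_0m$ constraints.

### B.1 Construction

Put $J=\lceil\log m\rceil$, $\epsilon=J^{-e-1}$ and $D=J^{c-1}$. Let $q$ be the least power of $4$ with $q\ge D^2/\epsilon$, and let $\beta=\epsilon/q$.

For each $l\le c$ and $(s,f)\in\mathbb F_q^2$, form a block $B^l_{s,f}$ by including each variable independently with probability $\beta$. Let $B_{s,f}=\bigcup_lB^l_{s,f}$.

A record consists of a polynomial $u$ of degree at most $D$ and an assignment to $\bigcup_sB_{s,u(s)}$ that violates no constraint within this set. The string in its token at $s$ is the restriction of the assignment to $B_{s,u(s)}$. The restrictions of a satisfying assignment give property (a).

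For $U\in(\mathbb F_q^2)^c$, let $W(U)=\bigcap_lB^l_{U_l}$. With probability $1-o(1)$, every block has at most $2\beta m$ variables, and the following hold for all $U$ and $U'$:

1. $|W(U)|=(1+o(1))\beta^cm$.
2. $|W(U)\cap W(U')|=(1+o(1))\beta^{2c-i}m$, where $i=\#\{l:U_l=U'_l\}$.
3. At most $2d_0\beta^{2c}m$ constraints have their first variable in $W(U)$ and their second in $W(U')$.

Indeed, there are $J^{O(1)}$ such counts, each has variance $O(m)$, and $\beta=J^{-O(1)}$. By Chebyshev's inequality, with probability $1-o(1)$ they all lie within $m^{2/3}$ of their means.

We abort if a block is too large. Otherwise the records can be listed in time $N2^{O(\epsilon m)}=2^{o(n_0)}$. From now on, assume that properties 1–3 hold and that the formula is unsatisfiable.

### B.2 Diffuse distributions produce conflicts

A *view* of a record is obtained as follows. Draw independent uniform positions $s_1,\dots,s_c$, set $U_l=(s_l,u(s_l))$, and report $U$ together with the assignment on $W(U)$. A view is thus a function of $c$ random tokens.

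Two views *conflict* if some constraint is violated when its first variable is read from the first view and its second variable from the second. Two views of the same record never conflict.

**Lemma B.1** *If a distribution on records gives each polynomial probability at most $m^{-1/2}$, then views of two independent records conflict with probability at least $\eta_0=\gamma_0/(9d_0)$.*

*Proof.* Let $p(v)=\mathbf P(v\in W(U))$. By property 1, the mean of $p(v)$ over the variables is $(1+o(1))\beta^c$.

Given the two polynomials, the events $U_l=U_l'$ are independent. Their probability is at most $D/q^2$ if the polynomials differ, and is $1/q$ otherwise. By property 2, the mean of $p(v)^2$ is at most

$$(1+o(1))\beta^{2c}\Big[\Big(1+\frac D{q\epsilon}\Big)^c+m^{-1/2}\Big(1+\frac1\epsilon\Big)^c\Big]=(1+o(1))\beta^{2c}.$$

Hence $p(v)\ge\beta^c/2$ for all but $o(m)$ variables.

Assign each variable $v$, independently, a value drawn from its law in a view conditioned on $v\in W(U)$. Use any value if $p(v)=0$. This assignment always violates at least $\gamma_0m$ constraints. The expected number of constraints violated by the two views is therefore

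$$\sum_{(v,v')}p(v)p(v')\,\mathbf P\big((v,v')\text{ is violated by this assignment}\big)\ge\tfrac14\beta^{2c}(\gamma_0-o(1))m .$$

By property 3, the number violated by the views never exceeds $2d_0\beta^{2c}m$. The lemma follows. □

### B.3 A few tokens remove conflicts

Let $P$ be drawn from a distribution on at most $N^2$ records. Its entropy satisfies $H(P)\le2\log N\le J^c$. Let $X^j$ denote the tokens of $P$ at $j$ independent uniform positions.

Using fresh positions, let $U^l=(U_1,\dots,U_l)$ be as in a view. Let $A_l$ be the assignment of $P$ on $\bigcap_{i\le l}B^i_{U_i}$, with the convention $A_0=P$. Define

$$h(l,j)=H(A_l\mid U^l,X^j),$$

which is nonincreasing in $j$.

The token $P[s_{l+1}]$ determines $U_{l+1}$. Given $U^{l+1}$, both $A_l$ and $P[s_{l+1}]$ determine $A_{l+1}$. For $l<c$, it follows that

$$\begin{aligned}
h(l,j)-h(l,j+1)&=I(A_l;P[s_{l+1}]\mid U^l,X^j)\\
&\ge I(A_l;P[s_{l+1}]\mid U^{l+1},X^j)\ \ge\ h(l+1,j).
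\end{aligned}$$

Summing over $J$ consecutive values of $j$ gives $h(l+1,j+J)\le h(l,j)/J$. Hence $h(c,cJ)\le1$, and a view $Y=(U^c,A_c)$ satisfies

$$H(Y\mid X^{cJ})\le2c\log q+1=o(J).$$

Let $Y'$ be a second view of $P$. Since it is a function of $c$ fresh tokens,

$$I(Y;Y'\mid X^j)\le H(Y\mid X^j)-H(Y\mid X^{j+c}).$$

Sum this over $j=cJ+ci$ for $0\le i<J$. Some $j\le2cJ$ then has $I(Y;Y'\mid X^j)=o(1)$.

The views $Y$ and $Y'$ never conflict. By Pinsker's inequality, views of two records drawn independently from the posterior given $X^j$ conflict with probability $o(1)$, on average over $X^j$.

Call a polynomial *light* if its posterior probability is below $1/m$, and let $r$ be the posterior mass of the light polynomials. If $r\ge m^{-1/2}$, Lemma B.1 applies to the posterior conditioned on being light. The conflict probability is then at least $\eta_0r^2$. Consequently $\mathbf Er^2=o(1)$.

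With probability $1-o(1)$, the polynomial $u_P$ therefore belongs to the list of at most $m$ polynomials that are not light. Each wrong member of this list agrees with $J$ further tokens with probability at most $(D/q)^J=o(1/m)$. Returning the unique member that agrees with them proves (b). □
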